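# Estimating the Law of a Function of Independent Random Variables via Operator Mean Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the law of $f(X_1,\dots,X_p)$ can be estimated from $m$ samples of each independent input. Suppose the inputs have bounded, compactly supported densities of Sobolev regularity $\alpha>0$, and $f$ is smooth and keeps full rank when any one input is frozen. We show that the rate $m^{-1/2}$ is then attainable in total variation, in every dimension and for every $\alpha>0$. Averaging a fixed function over all combinations of sample points, as in kernel probabilistic programming, needs $\alpha\ge d/4$ to reach this rate in $L^2$, already for a sum of two vectors in $\mathbb R^d$. If freezing an input lowers the rank by at most $r$, we obtain the classical nonparametric rates of dimension $r$. For linear $f$ these are minimax, up to a logarithm in one case. We also treat arbitrary measurable operations with finite or bounded Euclidean range, when the input densities are bounded above and below. There, up to logarithms and a term $m^{-1/2}$, our error is at most that of sampling one input while knowing the others exactly.

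## 1 Introduction

Schölkopf, Muandet, Fukumizu and Peters [1] proposed a data type for random variables. A distribution is stored as a kernel expansion, and an operation is carried out on all combinations of the expansion points. For two inputs with $m$ samples each, they proved that the result has error of order $m^{-1/2}$ in a reproducing kernel Hilbert space (RKHS). They also pointed out that the $m^2$ output points are dependent, and so are not worth $m^2$ independent draws.

The RKHS rate does not reveal what the samples are worth, since plain Monte Carlo with $m$ output points has the same rate. Nor does it bound the error in the probabilities of general events. For that one needs total variation, which is the worst RKHS error over all kernels bounded by one. In total variation, a general density of regularity $\alpha$ on $\mathbb R^d$ can only be learned at the rate $m^{-\alpha/(2\alpha+d)}$.

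We show that for a function of independent variables, the dimension $d$ of the output can be removed from the rate. What remains is the number $r$ of output directions that are lost when a single input is frozen. For sums of vectors and products of invertible matrices $r=0$, and we obtain the rate $m^{-1/2}$ in total variation from any positive amount of smoothness. Our results have the following scope.

- The explicit rates need a smooth operation without critical points, and bounded input densities on known compact sets. The estimator uses known bounds on the densities, and the constants depend on the dimensions.
- For general operations we prove a comparison with an oracle. It needs input densities bounded above and below with respect to known measures. For cancellative binary operations on finite sets, we give a bound that holds for all input laws.

The method represents an input by the operator that it induces on the distributions of the other inputs. The empirical mean of this operator converges fast in spectral norm. We replace each sample by a bounded density with nearly the same operator mean, and apply $f$ to these densities.

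Section 2 introduces this construction. Section 3 contains the rates for smooth operations and the lower bounds. Section 4 treats general data types, and Section 5 gives examples.

## 2 Operator Mean Maps

### 2.1 Distributions and distances

Let $X_1,\dots,X_p$, $p\ge2$, be independent, with laws $P_i$ on standard Borel spaces $\mathcal X_i$. We observe mutually independent i.i.d. samples $x_{i1},\dots,x_{im}\sim P_i$, $m\ge 2$, with empirical measures $\hat P_i$. The operation $f$ is a known measurable map on $\mathcal X=\prod_i\mathcal X_i$. For finite signed measures $\sigma_i$, put
$$T(\sigma_1,\dots,\sigma_p)=f_*(\sigma_1\otimes\dots\otimes\sigma_p).$$
We want to estimate $\rho=T(P_1,\dots,P_p)$. The estimator of [1] is the kernel mean of
$$\hat\rho=T(\hat P_1,\dots,\hat P_p).\tag{1}$$
We measure errors by $\|\sigma\|_{TV}=\sup_{|h|\le1}\int h\,d\sigma$, and by the Wasserstein distance $W_1$, in which $h$ ranges over 1-Lipschitz functions.

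### 2.2 Operator maps for points and distributions

Suppose $P_i$ has a density $q_i$ in a known class $\mathcal P_i$, with respect to a $\sigma$-finite measure $\lambda_i$. We identify densities with measures. The subscript $-i$ denotes a product over all inputs except the $i$-th. When $i$ is fixed, we write $f(x,y)$ with $x\in\mathcal X_i$ and $y\in\mathcal X_{-i}$.

The *operator mean* of a signed measure $\sigma$ on $\mathcal X_i$ is the linear map
$$F_i(\sigma):\ b\mapsto f_*(\sigma\otimes b\lambda_{-i}).$$
We write $F_i(x)$ for $F_i(\delta_x)$, so that $F_i(\hat P_i)=\frac1m\sum_aF_i(x_{ia})$.

Let $|\cdot|_i$ be a seminorm on signed measures that is continuous in total variation. Below it will be built from operator norms of $F_i$. Fix a sequence that is $L^1$-dense in $\mathcal P_i$. The *surrogate* $\tilde q_i$ is the first member of this sequence that minimizes $|q-\hat P_i|_i$ over $q\in\mathcal P_i$ to within $1/m$. By the triangle inequality,
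$$|\tilde q_i-q_i|_i\le2|\hat P_i-P_i|_i+1/m.\tag{2}$$
Our estimator is the probability measure $\tilde\rho=T(\tilde q_1,\dots,\tilde q_p)$. Changing one input at a time gives
$$\tilde\rho-\rho=\sum_{i=1}^pF_i(\tilde q_i-q_i)\,b_i,\qquad b_i=\bigotimes_{l<i}\tilde q_l\otimes\bigotimes_{l>i}q_l.\tag{3}$$
The $b_i$ depend on the data, but they are products of members of the classes $\mathcal P_l$. An operator norm therefore controls each term. The same expansion for (1) would involve products of empirical measures, which have no densities.

For addition on a torus, $F_i(\sigma)$ is convolution with $\sigma$, and its norm on $L^2$ is the largest modulus of a Fourier coefficient. The largest sampling error among $N$ coefficients is of order $\sqrt{\log N/m}$. Their joint Euclidean error is of order $\sqrt{N/m}$. The next result extends this gap to operators that do not commute.

### 2.3 Convergence in spectral norm

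Throughout, $\varepsilon_1,\dots,\varepsilon_m$ are independent random signs.

**Proposition 1.** *Let $A_1,\dots,A_m$ be operators from an $N$-dimensional Hilbert space to a Hilbert space. Suppose $\|\sum_aA_a^*A_a\|\le u$ and $\|\sum_aA_aA_a^*\|\le v$, where $0<u\le v$. Then, with an absolute constant $C$,*
$$\mathbb E\Big\|\sum_a\varepsilon_aA_a\Big\|^2\le Cv\Big(1+\frac{\log N}{1+\log(v/u)}\Big).$$

For $u=v$ this is the noncommutative Khintchine inequality [2]. Unequal variances were studied in [3], and the proof by integration by parts follows [4]. We include it because the denominator removes a logarithm from our rates.

*Proof.* We may take both spaces complex and finite-dimensional. Let $G=\sum_ag_aA_a$ with independent standard complex Gaussians $g_a$. By conditioning on the signs of $\operatorname{Re}g_a$ and using Jensen's inequality, it suffices to bound $\mathbb E\|G\|^2$.

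Put $M_l=\mathbb E\operatorname{tr}(G^*G)^l$, so that $M_1\le Nu$. For $l\ge2$, Gaussian integration by parts gives
$$M_l=\sum_{k=0}^{l-1}\mathbb E\sum_a\operatorname{tr}\big[A_a^*(GG^*)^kA_a(G^*G)^{l-1-k}\big].$$
Let $(e_s,\eta_s)$ and $(e_t',\eta_t')$ be orthonormal eigensystems of $GG^*$ and $G^*G$. The numbers $c_{st}=\sum_a|\langle e_s,A_ae_t'\rangle|^2$ satisfy $\sum_tc_{st}\le v$ and $\sum_sc_{st}\le u$. By Hölder's inequality, the sum over $a$ is
$$\sum_{s,t}c_{st}\,\eta_s^k(\eta_t')^{l-1-k}\le v^{\frac k{l-1}}u^{1-\frac k{l-1}}\operatorname{tr}(G^*G)^{l-1}.$$
With $\Lambda=\log(v/u)$, we get
$$M_l\le vM_{l-1}\sum_{k=0}^{l-1}e^{-\Lambda k/(l-1)}\le v\Big(1+\frac{2l}{1+\Lambda}\Big)M_{l-1}.$$
Hence $\mathbb E\|G\|^2\le M_l^{1/l}\le N^{1/l}v(1+2l/(1+\Lambda))$. Take $l=\lceil\log(eN)\rceil$. ∎

We use two standard facts alongside it. The first is symmetrization: centring a sum of independent random vectors gives at most twice the $L^1$ or $L^2$ norm obtained by inserting random signs. The second is the matrix Chernoff bound [5, Theorem 5.1.1]. For independent positive semidefinite $N\times N$ matrices $Y_a$ with $\|Y_a\|\le K$,
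$$\mathbb E\Big\|\sum_aY_a\Big\|\le(e-1)\Big\|\sum_a\mathbb EY_a\Big\|+K\log N.\tag{4}$$

## 3 Smooth Functions of Independent Random Variables

### 3.1 Background and earlier work

Simon-Gabriel et al. [6] extended the analysis of [1] to general weighted expansions, with rates in Matérn RKHS norms. Kuntz, Crucinio and Johansen [7] studied (1) as a Monte Carlo method for fixed test functions. In stronger distances, estimating a general law suffers from the curse of dimensionality; see [8, 9] for $W_1$ and [10] for Sobolev losses.

Frees [11] discovered that the density of a function of several independent variables can sometimes be estimated at the rate $m^{-1/2}$. Schick and Wefelmeyer [12] proved functional limit theorems for sums, and Giné and Mason [13] developed a general theory. These are the closest predecessors of our work. Their estimators are smoothed U-statistics. For estimators of that form, Theorem 4 below shows that the smoothness needed for a sum of two vectors grows linearly with the dimension. When one summand is a *known* Gaussian, the parametric rate in every dimension was proved in [14].

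Several ingredients of our construction are borrowed. The surrogate is a minimum distance estimator [15]. For convolution it is a relative of soft thresholding, viewed as optimal recovery from uniformly small coefficient errors [16]. Replacing a sparse measure by a bounded density that passes the same tests is the dense model idea of additive combinatorics [17]. Asking one density estimate to serve many functionals is the plug-in property of [18]. To our knowledge, the rates below are new.

### 3.2 Rates of convergence

In the rest of Section 3, each $\mathcal X_i\subset\mathbb R^{n_i}$ is compact with nonempty interior, and $\lambda_i$ is Lebesgue measure. The map $f$ is $C^\infty$ near $\mathcal X$, takes values in $\mathbb R^d$, and has $\operatorname{rank}Df=d$ on $\mathcal X$. Let $D_{-i}f$ be its Jacobian in all inputs but the $i$-th. The *defect* of $f$ is
$$r=d-\min_i\ \min_{\mathcal X}\ \operatorname{rank}D_{-i}f.$$

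Fix $\alpha\ge0$ and $B>0$. Let $\mathcal P_i$ consist of the probability densities $q$ that vanish outside $\mathcal X_i$ and satisfy
$$\|q\|_\infty\le B,\qquad\|q\|_{H^\alpha}^2=\int(1+|\xi|^2)^\alpha|\hat q(\xi)|^2d\xi\le B^2.$$
The $H^\alpha$ norm of a tensor product is at most the product of the norms. Constants $c,C$ may depend on all fixed parameters, but not on $m$ or on $q_i\in\mathcal P_i$.

After rescaling, $f(\mathcal X)\subset[\frac14,\frac34]^d$, which we regard as part of the unit torus. For $\beta\ge0$, put
$$\|\sigma\|_{H^{-\beta}}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-\beta}|\hat\sigma(\xi)|^2.$$
For $\beta=0$ this is the $L^2$ norm, which dominates total variation. For $\beta=1$ it dominates $W_1$ up to a constant. For $\beta>d/2$ it is an RKHS norm of the kernel mean.

**Theorem 1.** *Let $\alpha+\beta>0$. There are seminorms $|\cdot|_i$ for which the estimator $\tilde\rho$ satisfies, for all $q_i\in\mathcal P_i$,*
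$$\big(\mathbb E\|\tilde\rho-\rho\|_{H^{-\beta}}^2\big)^{1/2}\le C\psi_m,\qquad
\psi_m=\begin{cases}m^{-1/2},&r=0\text{ or }r<2\beta,\\ (\log m/m)^{1/2},&r=2\beta>0,\\ m^{-(\alpha+\beta)/(2\alpha+r)},&r>2\beta.\end{cases}$$

Thus an operation of defect zero admits the rate $m^{-1/2}$ in total variation for every $\alpha>0$. In $W_1$, this rate holds for defect at most one, with no smoothness of the densities at all.

The proof uses the following geometric facts.

**Proposition 2.** *Split the inputs into two groups $x$ and $y$, where $y$ ranges over $\mathcal Y$ and the group $x$ may be empty. Suppose $\operatorname{rank}D_yf\ge d-s$ on $\mathcal X$. The following hold uniformly in $x$.*

*(a) If the trigonometric polynomial $h$ has degree at most $2^j$ in each variable, then $\int_{\mathcal Y}|h(f(x,y))|^2dy\le C2^{js}\|h\|_2^2$.*

*(b) If $s=0$, pushforward by $f(x,\cdot)$ is bounded in $L^\infty$ and in $H^\alpha$, on functions vanishing outside $\mathcal Y$.*

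*(c) If the rank equals $d-s$ near $\mathcal X$, the $\delta$-neighbourhood of $f(x,\mathcal Y)$ has volume at most $C\delta^s$ for $\delta\le1$.*

*Proof.* Near each point of $\mathcal X$ there is a chart $(x,z',y'')$. Here $z'$ consists of $d-s$ coordinates of $f=(z',z'')$, and $y''$ consists of coordinates of $y$. By compactness and a smooth partition of unity, we may work in one box in such a chart.

For (a), Cauchy–Schwarz on the Fourier series in $z''$ gives
$$|h(z',z'')|^2\le(2^{j+1}+1)^s\int|h(z',w)|^2dw.$$
Now integrate over $z'$ and $y''$.

For (b), the pushforward consists of a smooth change of variables, multiplication by a smooth compactly supported function, and integration over $y''$ in a bounded set. Each step is bounded in both norms.

For (c), constancy of the rank implies that $z''$ does not depend on $y''$. The image therefore lies in a Lipschitz graph over $z'$. ∎

*Proof of Theorem 1.* Let $\Delta_0$ be the Fourier projection onto $|\xi|_\infty\le1$. For $j\ge1$, let $\Delta_j$ project onto $2^{j-1}<|\xi|_\infty\le2^j$. The rank $N_j$ of $\Delta_j$ satisfies $\log N_j\le C(j+1)$.

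If $r\ge1$, let $J$ be the largest integer with $2^J\le m^{1/(2\alpha+r)}$. If $r=0$, let $J=\infty$. Put $\Pi_J=\sum_{j\le J}\Delta_j$. Let $E_i$ be the Hilbert space of $H^\alpha$ functions vanishing outside $\mathcal X_{-i}$, and define
$$|\sigma|_i=\|\Pi_JF_i(\sigma)\|_{E_i\to H^{-\beta}}.$$
The frequency bands are orthogonal, so
$$\mathbb E|\hat P_i-P_i|_i^2\le C\sum_{j\le J}2^{-2j\beta}V_j,\qquad V_j=\mathbb E\|\Delta_jF_i(\hat P_i-P_i)\|^2_{E_i\to L^2}.\tag{5}$$
Fix $i$ and $j$. Let $A(x)$ be the adjoint of $\Delta_jF_i(x)$, defined on the range of $\Delta_j$, and put $A_a=A(x_{ia})$. Symmetrization gives $V_j\le4m^{-2}\,\mathbb E\|\sum_a\varepsilon_aA_a\|^2$.

Suppose first that $r=0$. Proposition 2(b) gives $\|A(x)\|\le C2^{-j\alpha}$. Proposition 1 with $u=v$, applied conditionally on the sample, yields
$$V_j\le C(j+1)2^{-2j\alpha}/m.\tag{6}$$

Now let $r\ge1$ and $j\le J$. Since $\|b\|_2\le\|b\|_{H^\alpha}$,
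$$\|A(x)h\|^2\le\int_{\mathcal X_{-i}}|h(f(x,y))|^2dy.$$
Proposition 2(a) shows that $\|A(x)\|^2\le K:=C2^{jr}$, where we take $C\ge1$. Next integrate the same inequality against $q_i\le B$, and apply Proposition 2(a) to all inputs together, with $s=0$. This gives $\|\mathbb EA_a^*A_a\|\le C$.

Since $2^{jr}\le m$, inequality (4) implies $\mathbb E\|\sum_aA_a^*A_a\|\le Cm(j+1)$. Hence the event
$$\Big\|\sum_aA_a^*A_a\Big\|\le m2^{j/2}$$
fails with probability at most $C(j+1)2^{-j/2}$. On this event, apply Proposition 1 with $u=m2^{j/2}$ and $v=mK$. Then $v/u\ge2^{j/2}$, so the bound is $CmK$. Off the event, take $u=v=mK$, which gives $CmK(j+1)$. Together,
$$V_j\le\frac{CK}m\big(1+(j+1)^22^{-j/2}\big)\le\frac{C2^{jr}}m.\tag{7}$$

Inserting (6) or (7) into (5) gives $\mathbb E|\hat P_i-P_i|_i^2\le C\psi_m^2$. In (3) we have $\|b_i\|_{H^\alpha}\le B^{p-1}$. Therefore (2) implies
$$\mathbb E\|\Pi_J(\tilde\rho-\rho)\|_{H^{-\beta}}^2\le C\psi_m^2.$$
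This settles the case $r=0$. For $r\ge1$, Proposition 2(b), applied to all inputs together, bounds $\rho$ and $\tilde\rho$ in $H^\alpha$. The remaining frequencies thus contribute at most $C2^{-J(\alpha+\beta)}\le C\psi_m$. ∎

**One surrogate for many operations.** A data type should not have to be rebuilt for each program. Suppose an input occurs in countably many problems covered by Theorem 1, with different operations or losses. Let $|\cdot|^{(l)}$ be its seminorm in the $l$-th problem. Let $C_l\psi_{m,l}$ be the bound just proved on the root mean square of $|\hat P-P|^{(l)}$. Compute the surrogate with
$$|\sigma|=\sum_{l\le m}\frac{2^{-l}|\sigma|^{(l)}}{C_l\psi_{m,l}}.$$
Then $\mathbb E|\hat P-P|^2\le1$. By (2), the root mean square of $|\tilde q-q|^{(l)}$ is at most $3\cdot2^lC_l\psi_{m,l}$ once $m\ge l$. So one surrogate for each input attains all these rates simultaneously.

**The limit distribution.** For $r=0$, let $w_i(x)=F_i(x)q_{-i}$ be the conditional density of the output given $X_i=x$. An oracle who knew every law except $P_i$ could estimate $\rho$ by $\frac1m\sum_aw_i(x_{ia})$. After a one-step correction, our error is the sum of these oracle errors to first order.

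**Theorem 2.** *Let $r=0$ and $\alpha>0$. The surrogates can be chosen so that $\rho^*=\tilde\rho+\sum_iF_i(\hat P_i-\tilde q_i)\tilde q_{-i}$ satisfies, in $L^2$,*
$$\rho^*-\rho=\sum_{i=1}^p\frac1m\sum_{a=1}^m\big(w_i(x_{ia})-\rho\big)+o_P(m^{-1/2}).$$
*In particular, $\sqrt m(\rho^*-\rho)$ converges in distribution to a centred Gaussian element of $L^2$.*

*Proof.* Use the seminorm
$$|\sigma|_i=\|F_i(\sigma)\|_{H^{\alpha/2}\to L^2}+\|\sigma\|_{H^{-n_i}(\mathbb R^{n_i})},$$
where the operator acts on functions vanishing outside $\mathcal X_{-i}$. At $\sigma=\hat P_i-P_i$, the first term is $O_P(m^{-1/2})$ by (5) and (6), with $\alpha/2$ in place of $\alpha$ and $\beta=0$. So is the second, which is the norm of an average of bounded, centred, independent Hilbert space vectors.

By (2), $|\tilde q_i-q_i|_i=O_P(m^{-1/2})$. Interpolating between $H^{-n_i}$ and $H^\alpha$ gives $\|\tilde q_i-q_i\|_{H^{\alpha/2}}=o_P(1)$. By (3), the remainder in the theorem equals
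$$\sum_i\Big[F_i(\tilde q_i-q_i)(b_i-\tilde q_{-i})+F_i(\hat P_i-P_i)(\tilde q_{-i}-q_{-i})\Big].$$
Each operator here has norm $O_P(m^{-1/2})$, and each argument is $o_P(1)$ in $H^{\alpha/2}$. Finally, the $w_i(x)$ are bounded in $L^2$ by Proposition 2(b), so the Hilbert space central limit theorem applies. ∎

### 3.3 Lower bounds

**Theorem 3.** *Let $B$ be sufficiently large. For all large $m$, every estimator of $\rho$ has a worst-case expected error over $q_i\in\mathcal P_i$ of at least:*

*(a) $cm^{-1/2}$, in total variation and in $W_1$;*

*(b) $cm^{-1/2+s/(4\alpha+2n_i)}$ in total variation, if $\operatorname{rank}D_{-i}f\le d-s$ on a nonempty open subset of the interior of $\mathcal X$, for some $i$ and some $s\ge1$;*

*(c) $cm^{-\alpha/(2\alpha+r)}$ in total variation and $cm^{-(\alpha+1)/(2\alpha+r)}$ in $W_1$, if $f$ is linear and $r\ge1$.*

Suppose $\alpha>0$ and each $D_{-i}f$ has constant rank. By Theorems 1 and 3(b), the rate $m^{-1/2}$ is then attainable in total variation *if and only if* $r=0$. For linear $f$, Theorem 1 is minimax in both distances, apart from the factor $\sqrt{\log m}$ for $W_1$ when $r=2$.

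*Proof.* (a) Since $f$ is not constant on the interior of $\mathcal X$, two tuples of smooth densities give different output laws. Changing one input at a time, we find two such tuples that differ in a single input, with densities $q$ and $q'$. Apply Le Cam's two-point bound to $(\frac12\pm t)q+(\frac12\mp t)q'$ with $t=cm^{-1/2}$.

(b) Shrink the open set to a product of cubes near which the rank is constant. Fix smooth densities for the other inputs, supported in their cubes. Let $q_0$ be a smooth density in the $i$-th cube that equals a positive constant on a smaller cube.

In the smaller cube place $2k\asymp\delta^{-n_i}$ disjoint translates $\varphi_1,\dots,\varphi_{2k}$ of $\varphi(\cdot/\delta)$, where $0\le\varphi\le1$ is a smooth bump. For $\theta\in\{\pm1\}^k$, put
$$q_\theta=q_0+t\sum_{l=1}^k\theta_l(\varphi_l-\varphi_{k+l}),\qquad t=c\delta^\alpha,\qquad\delta=m^{-1/(2\alpha+n_i)}.$$
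For small $c$ these densities belong to $\mathcal P_i$. Let $\rho_\theta$ be the corresponding output law.

Draw $\theta$ uniformly, and let $\theta'$ be an independent draw from its posterior given the data. Flipping one sign changes $q_\theta$ by at most $Ct^2\delta^{n_i}\le Cc^2/m$ in $\chi^2$-divergence. For small $c$, every guess of $\theta_l$ therefore errs with probability at least $1/4$. In particular, $\Pr(\theta_l'\ne\theta_l)\ge1/4$. By the triangle inequality, the Bayes risk is at least $\frac12\mathbb E\|\rho_\theta-\rho_{\theta'}\|_{TV}$.

Let $w_l$ be the output density when the $i$-th input has density $\varphi_l/\int\varphi_l$, and put $d_l=w_l-w_{k+l}$. The likelihood factorizes over $l$. So, given the data, the differences $\theta_l-\theta_l'$ are independent and symmetric. Khintchine's inequality at each point, followed by Jensen's inequality, gives
$$\mathbb E\|\rho_\theta-\rho_{\theta'}\|_{TV}\ge\frac{ct}{\sqrt k}\int\Big(\frac1k\sum_ld_l^2\Big)^{1/2},\qquad\frac t{\sqrt k}\asymp m^{-1/2}.\tag{8}$$

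It remains to bound the integral. By Proposition 2(c), $w_l$ is supported on a set $U_l$ of volume at most $C\delta^s$. By Proposition 2(b), $\frac1k\sum_{l\le2k}w_l\le C$. Averaging over cyclic shifts, we can number the last $k$ bumps in advance so that $\frac1k\sum_l\int_{U_l}w_{k+l}\le C\delta^s$. Then $\bar d=\frac1k\sum_l|d_l|$ satisfies $\bar d\le C$, and $\int\bar d\ge1$ for small $\delta$.

The function $\nu=\frac1k\sum_l\mathbf 1\{d_l\ne0\}$ has integral at most $C\delta^s$. For a large constant $M$, Markov's inequality therefore shows that $\bar d$ has mass at least $1/2$ on $\{\nu\le M\delta^s\}$. On that set, Cauchy–Schwarz gives
$$\Big(\frac1k\sum_ld_l^2\Big)^{1/2}\ge\frac{\bar d}{\sqrt{M\delta^s}}.$$
Thus (8) is at least $cm^{-1/2}\delta^{-s/2}$, as claimed.

(c) Choose $i$ attaining the defect. There is a linear surjection $\pi:\mathbb R^d\to\mathbb R^r$ such that $\pi\circ f$ depends only on the $i$-th input. Write this input in coordinates $(x',x'')$ with $x'=\pi\circ f$.

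Repeat the construction in (b) with $2k\asymp\delta^{-r}$ bumps $\varphi((x'-x'_l)/\delta)\chi(x'')$, where $\chi$ is a fixed bump and $\delta=m^{-1/(2\alpha+r)}$. Again $\Pr(\theta_l'\ne\theta_l)\ge1/4$. After applying $\pi$, the difference $\rho_\theta-\rho_{\theta'}$ is a sum of disjoint bumps in $x'$. Its expected total variation is at least $ct$. Testing against $\delta\sum_l\pm\varphi((x'-x_l')/\delta)$, whose Lipschitz constant is bounded, gives expected $W_1$ distance at least $ct\delta$. ∎

### 3.4 Limits of expansions over all combinations

We now determine the rate of the estimator (1), and show that smoothing it cannot recover Theorem 1. For nonempty $S\subset\{1,\dots,p\}$, let $r_S=d-\operatorname{rank}D_{-S}f$ be the rank lost by freezing the inputs in $S$.

**Theorem 4.** *Let $B$ be sufficiently large.*

*(a) Suppose each $r_S$ is constant near $\mathcal X$, and put $\gamma=\min\{\frac12,\min_S|S|/r_S\}$, with $|S|/0=\infty$. The worst-case value of $\mathbb EW_1(\hat\rho,\rho)$ has order $m^{-\gamma}$ if $\gamma<\frac12$. If $\gamma=\frac12$, it lies between $cm^{-1/2}$ and $C(\log m/m)^{1/2}$.*

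*(b) Let $f(x,y)=x+y$ and $\mathcal X_1=\mathcal X_2=[\frac18,\frac38]^d$. Consider any estimator $m^{-2}\sum_{a,b}\Psi(x_{1a},x_{2b})$, where $\Psi$ is a bounded measurable map into $H^{-\beta}$ that may depend on $m$. Its worst-case root mean square error in $H^{-\beta}$ is at least*
$$cm^{-(4\alpha+2\beta)/(4\alpha+d)}.$$
*This is slower than $m^{-1/2}$ whenever $\alpha+\beta<d/4$.*

*Proof.* (a) The Hoeffding decomposition and Proposition 2(a) give
$$\mathbb E\|\Delta_j(\hat\rho-\rho)\|_2^2\le\sum_{S\ne\emptyset}m^{-|S|}\,\mathbb E\|\Delta_jf_*(\delta_{X_S}\otimes q_{-S})\|_2^2\le C\sum_{S\neq\emptyset}m^{-|S|}2^{jr_S}.$$
When $S$ contains all inputs, we have used $N_j\le C2^{jd}$. Approximating a Lipschitz function by its Jackson mean gives
$$W_1(\hat\rho,\rho)\le C2^{-J}+C\|\Pi_J(\hat\rho-\rho)\|_{H^{-1}}.$$
Take $2^J\asymp m^\gamma$. A set with $r_S>2$ contributes at most $C2^{-2J}$ to the expected squared $H^{-1}$ norm. Any other set contributes at most $C\log m/m$. This proves the upper bounds.

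Conversely, $\hat\rho$ is supported on $m^{|S|}$ sets of the form $f(x_S,\mathcal X_{-S})$. The density of $\rho$ is bounded. By Proposition 2(c), the $\delta$-neighbourhood of these sets has $\rho$-mass at most $Cm^{|S|}\delta^{r_S}$. If $r_S>0$, this is below $1/2$ for $\delta=cm^{-|S|/r_S}$, and then $W_1(\hat\rho,\rho)\ge\delta/2$. Theorem 3(a) supplies the remaining bound.

(b) Let $\epsilon$ be the worst-case root mean square error. The bias $R(q,q')=\iint\Psi\,q\,q'-q*q'$ is bilinear, and has norm at most $\epsilon$ on $\mathcal P_1\times\mathcal P_2$.

Fix a smooth density $q_0$ supported in $\mathcal X_1$, with both norms at most $B/2$. For an integer $L\ge1$ and $\xi\in\mathbb Z^d$ with $0<|\xi|_\infty\le L$, put
$$\varphi_\xi(x)=q_0(x)\big(e^{2\pi\mathrm i\xi\cdot x}-\hat q_0(-\xi)\big).$$
Adding $cL^{-\alpha}$ times its real or imaginary part to $q_0$ gives a member of the class. Taking second differences of the bias, we obtain $\|R(\varphi_\xi,\varphi_\xi)\|_{H^{-\beta}}\le CL^{2\alpha}\epsilon$. On the other hand, the $\xi$-th Fourier coefficient of $\varphi_\xi*\varphi_\xi$ is $(1-|\hat q_0(\xi)|^2)^2\ge c$.

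So either $\epsilon\ge cL^{-2\alpha-\beta}$, or the Fourier coefficients $\Psi_\xi$ of $\Psi$ satisfy
$$\Big|\iint\Psi_\xi(x,y)\varphi_\xi(x)\varphi_\xi(y)\,dx\,dy\Big|\ge c\qquad\text{for all }0<|\xi|_\infty\le L.$$
The function $\varphi_\xi/q_0$ is bounded and centred under $q_0$. In the second case, therefore, the degenerate Hoeffding component of each $\Psi_\xi$ has norm at least $c$ in $L^2(q_0\otimes q_0)$. Each of these coefficients of the estimator then has variance at least $c/m^2$, so $\epsilon^2\ge cL^{d-2\beta}/m^2$. Choose $L\asymp m^{2/(4\alpha+d)}$. ∎

Every subset of the inputs can limit the rate of (1). Only single inputs limit the rate of $\tilde\rho$.

## 4 General Operations and Data Types

We now drop the smoothness and rank assumptions on $f$. The benchmark is the oracle of Section 3.2, who samples one input and knows all the others:
$$\hat\rho_i=T(P_1,\dots,\hat P_i,\dots,P_p).$$
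Let the $\lambda_i$ be known probability measures, and let $\mathcal P_i$ be the set of densities with $B^{-1}\le q\le B$.

**Theorem 5.** *Let $f$ be measurable. In each of the following cases there are seminorms for which the bound holds for all $q_i\in\mathcal P_i$.*

*(a) If $f$ takes at most $N$ values, then, with $C$ depending only on $B$ and $p$,*
$$\mathbb E\|\tilde\rho-\rho\|_{TV}\le C\sqrt{\log(eN)}\,\Big(m^{-1/2}+\max_i\mathbb E\|\hat\rho_i-\rho\|_{TV}\Big).$$

*(b) If $f$ takes values in $[0,1]^d$, then, with $C$ depending only on $B$, $p$ and $d$,*
$$\mathbb EW_1(\tilde\rho,\rho)\le C\Big(m^{-1/2}+(\log m)^{3/2}\max_i\mathbb EW_1(\hat\rho_i,\rho)\Big).$$

Without regularity of $f$, the operators $F_i(x)$ need not have small norm between any fixed Hilbert spaces. The next proposition handles this by choosing the Hilbert spaces after the sample is drawn.

**Proposition 3.** *Let $f_1,\dots,f_m$ be measurable maps from a probability space $(\mathcal Y,\lambda)$ to a set of size $N$, with laws $w_1,\dots,w_m$. Put $s(z)=(\sum_aw_a(z)^2)^{1/2}$ and $\Gamma=\sum_zs(z)$. Then, with an absolute constant $C$,*
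$$\mathbb E\max_{|h|\le1}\int\Big|\sum_a\varepsilon_ah(f_a(y))\Big|\,\lambda(dy)\le C\,\Gamma\sqrt{\log(eN)}.$$

*Proof.* Discard the points with $s(z)=0$. Minkowski's inequality gives $\Gamma\ge\sqrt m$. Define
$$\kappa(z)=\frac{s(z)}\Gamma+\frac1m\sum_aw_a(z),\qquad\iota_a(y)=\frac{w_a(f_a(y))}{\kappa(f_a(y))},\qquad\omega=1+\frac1{\Gamma^2}\sum_a\iota_a.$$
The measure $\kappa$ has mass 2, and $\int\omega\,d\lambda=1+\Gamma^{-2}\sum_zs(z)^2/\kappa(z)\le2$.

Let $A_a:L^2(\kappa)\to L^2(\lambda)$ be given by $A_ah=\omega^{-1/2}\,h\circ f_a$. Since $\omega\ge1$,
$$\sum_a\|A_ah\|^2\le\sum_z\sum_aw_a(z)h(z)^2\le m\|h\|^2\le\Gamma^2\|h\|^2.$$
For the adjoints, Cauchy–Schwarz on each set $\{f_a=z\}$ gives
$$\sum_a\|A_a^*b\|^2=\sum_{a,z}\frac1{\kappa(z)}\Big(\int_{\{f_a=z\}}\frac{b\,d\lambda}{\sqrt\omega}\Big)^2\le\int\frac{\sum_a\iota_a}\omega\,b^2\,d\lambda\le\Gamma^2\|b\|^2.$$
Finally, for $|h|\le1$,
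$$\int\Big|\sum_a\varepsilon_a\,h\circ f_a\Big|\,d\lambda\le\Big(\int\omega\,d\lambda\Big)^{1/2}\Big\|\sum_a\varepsilon_aA_ah\Big\|\le2\Big\|\sum_a\varepsilon_aA_a\Big\|.$$
Apply Proposition 1 with $u=v=\Gamma^2$. ∎

*Proof of Theorem 5.* (a) Use the norm of $F_i(\sigma)$ from $L^\infty(\lambda_{-i})$ to total variation:
$$|\sigma|_i=\max_{|h|\le1}\int\Big|\int h(f(x,y))\,\sigma(dx)\Big|\,\lambda_{-i}(dy).$$
Symmetrize, and apply Proposition 3 with $f_a=f(x_{ia},\cdot)$. This gives
$$\mathbb E|\hat P_i-P_i|_i\le C\sqrt{\log(eN)}\;\mathbb E\Gamma/m.$$

Let $w_a'$ be the law of $f_a$ under $P_{-i}$. Then $w_a\le B^{p-1}w_a'$. The $w_a'$ are independent, with mean $\rho$ and average $\hat\rho_i$. By the triangle inequality and the Marcinkiewicz–Zygmund inequality,
$$B^{1-p}\,\mathbb E\Gamma\le\sqrt m+\sum_z\mathbb E\Big(\sum_a(w_a'(z)-\rho(z))^2\Big)^{1/2}\le\sqrt m+Cm\,\mathbb E\|\hat\rho_i-\rho\|_{TV}.$$
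The claim follows from (2) and (3), since $\|b_i\|_\infty\le B^{p-1}$.

(b) For $\zeta\in[0,1]^d$, consider the dyadic cubes of side $2^{-j}$, shifted by $\zeta$. Let $\|\sigma\|_{j,\zeta}$ be the sum of $|\sigma(U)|$ over these cubes $U$. For probability measures $\mu,\nu$ on $[0,1]^d$,
$$W_1(\mu,\nu)\le C2^{-J}+C\sum_{j=0}^J2^{-j}\|\mu-\nu\|_{j,\zeta},\qquad\int\|\mu-\nu\|_{j,\zeta}\,d\zeta\le C2^jW_1(\mu,\nu).\tag{9}$$
The first inequality is the dyadic transport bound [8]. The second holds because a random shift separates two points at distance $t$ with probability at most $C2^jt$.

Let $|\cdot|_{i,j,\zeta}$ be the seminorm of part (a) for the cube containing $f$. This output takes at most $(2^j+2)^d$ values. Take $2^J\asymp m$, and use
$$|\sigma|_i=\sum_{j\le J}2^{-j}\int|\sigma|_{i,j,\zeta}\,d\zeta.$$
The estimates in part (a) and the second inequality in (9) give
$$\mathbb E|\hat P_i-P_i|_i\le C\sum_{j\le J}\sqrt{j+1}\,\Big(2^{-j}m^{-1/2}+\mathbb EW_1(\hat\rho_i,\rho)\Big).$$
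Now average the first inequality in (9) over $\zeta$, and apply (2) and (3). ∎

The factor $\sqrt{\log(eN)}$ in (a) is necessary. Consider addition in $\mathbb F_2^n$, with $q_1=q_2=1+\chi/2$ for an unknown nontrivial character $\chi$. The oracle errors are at most $m^{-1/2}$. The $2^n-1$ possible output densities $1+\chi/4$ are at mutual distance $1/4$. Each observation has divergence at most $1/4$ from the uniform law. By Fano's inequality, the minimax error stays bounded away from zero when $m=\lfloor n/10\rfloor$.

**Arbitrary input laws.** Call a binary operation *cancellative* if it is injective in each argument. Multiplication in a group is an example. For such operations on finite sets, no reference measure is needed. Given independent $X\sim P$ and $Y\sim Q$, with $\rho=T(P,Q)$, put
$$G_K(P,Q)=\Pr\big\{\max(P(X),Q(Y))>K\rho(f(X,Y))\big\}.$$
The logarithm of $Q(Y)/\rho(f(X,Y))$ is the information density between $X$ and the output, and similarly for $Y$. So $G_K$ is small when neither input alone typically carries more than $\log K$ nats about the output.

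**Theorem 6.** *Let $f$ be cancellative, with finite input sets and at most $N$ output values. For each $K\ge1$ there is an estimator $\tilde\rho$ such that, for all $P$ and $Q$,*
$$\mathbb E\|\tilde\rho-\rho\|_{TV}\le4G_K(P,Q)+C\sqrt{K\log(eN)/m},$$
*where $C$ is an absolute constant.*

*Proof.* Use counting measures, and let $|\sigma|_i=\|F_i(\sigma)\|_{\ell^2\to\ell^2}$. Each $F_i(x)$ is an isometry. By Proposition 1, both $\mathbb E|\hat P-P|_1$ and $\mathbb E|\hat Q-Q|_2$ are at most $C\sqrt{\log(eN)/m}$.

We claim that for all probability measures $P,P',Q$,
$$\tfrac12\|T(P,Q)-T(P',Q)\|_{TV}\le G_K(P,Q)+\sqrt K\,|P-P'|_1.\tag{10}$$
Let $M(z,y)$ and $M'(z,y)$ be the nonnegative matrices of $F_1(P)$ and $F_1(P')$. Put $\tau(z,y)=\min(K\rho(z),Q(y))$. For any set $U$ of outputs,
$$\sum_{z\in U}\sum_y(M-M')Q(y)\le\sum_{z,y}M\,(Q(y)-\tau)+\sum_{z\in U}\sum_y(M-M')\,\tau.$$
The first sum on the right is at most $G_K(P,Q)$. In the second, write $\tau=\int_0^\infty\mathbf 1\{K\rho(z)>t\}\mathbf 1\{Q(y)>t\}\,dt$. That sum is then at most
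$$|P-P'|_1\int_0^\infty\sqrt{\#\{K\rho>t\}\ \#\{Q>t\}}\;dt\le\sqrt K\,|P-P'|_1$$
by Cauchy–Schwarz. This proves (10). The same bound holds with the two inputs exchanged.

Let $(\tilde P,\tilde Q)$ minimize the lower semicontinuous function
$$G_K(P',Q')+\sqrt K\big(|P'-\hat P|_1+|Q'-\hat Q|_2\big),$$
and put $\tilde\rho=T(\tilde P,\tilde Q)$. Compare both $\rho$ and $\tilde\rho$ with $T(\tilde P,Q)$. For the first comparison use (10) at $(P,Q)$, and for the second use its mirror image at $(\tilde P,\tilde Q)$. The minimizing property then gives
$$\tfrac12\|\tilde\rho-\rho\|_{TV}\le2G_K(P,Q)+2\sqrt K\big(|\hat P-P|_1+|\hat Q-Q|_2\big).$$
Take expectations. ∎

## 5 Examples

### 5.1 Vectors, matrices and structural equations

The table lists the exponents $\gamma$ of the rates $m^{-\gamma}$ given by Theorems 1 and 4, ignoring the possible logarithm in Theorem 4(a). The inputs lie in $\mathbb R^k$, except in the second row, where they lie in compact sets of invertible $k\times k$ matrices. The last column assumes $\alpha>0$.

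| Operation | $r$ | $\hat\rho$ in $W_1$ | $\tilde\rho$ in $W_1$ | $\tilde\rho$ in total variation |
|---|---|---|---|---|
| $X_1+\dots+X_p$ | 0 | $\min(\frac12,\frac pk)$ | $\frac12$ | $\frac12$ |
| $X_1\cdots X_p$ | 0 | $\min(\frac12,\frac p{k^2})$ | $\frac12$ | $\frac12$ |
| $(X_1+X_3,\ X_2+X_3)$ | 0 | $\min(\frac12,\frac3{2k})$ | $\frac12$ | $\frac12$ |
| $X_1+LX_2$, $\operatorname{rank}L=k-3$ | 3 | $\min(\frac13,\frac2k)$ | $\frac{\alpha+1}{2\alpha+3}$ | $\frac\alpha{2\alpha+3}$ |

As in [1], dependent variables can be treated by writing them as functions of independent noises. The third row is a structural equation model with two effects of a common cause. Given samples of the three noises, the joint law of the effects can be estimated at the parametric rate.

### 5.2 Products in a finite group

Let $X$ and $Y$ be uniform on unknown subsets $U,V$ of a group of order $N$. Suppose the product set satisfies $|UV|\le K_0\min(|U|,|V|)$. Then $G_K\le K_0/K$. Theorem 6 with $K=8K_0/\epsilon$ reaches expected error $\epsilon$ with $O(K_0\epsilon^{-3}\log(eN))$ samples.

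In contrast, the estimator (1) has at most $m^2$ atoms, each of $\rho$-mass at most $1/|U|$. It needs at least of order $\sqrt{|U|}$ samples.

## 6 Conclusions

Applying an operation to all combinations of sample points can leave much of the value of independence unused. For smooth operations without critical points, and bounded densities on compact sets, matching operator means gives rates that depend only on the rank lost by freezing one input. When no rank is lost, any positive smoothness yields the parametric rate in total variation.

Two questions remain open. For nonlinear operations of positive defect, our upper and lower exponents need not agree. We also have not studied the cost of computing the surrogates. They approximately solve convex problems in Theorems 1, 2 and 5, but the operators involved can be very large.
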